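# Which scale models survive quantization

Claude

*Autonomous unpublished manuscript*

## An exact condition for likelihood logconcavity and unimodality

**Abstract.** Fix a convex quantizer and a convex set of invertible scale matrices. We show that the likelihood is jointly logconcave in location and scale for every logconcave noise if and only if changing the scale rotates no wall of the quantizer. In dimension at least two, the likelihoods of all outputs are logconcave over all positive-definite scales only if they do not depend on the scale. We then show that reparametrization does not help. This last result concerns a free mean, a closed cone of covariances, a locally finite convex quantizer with a vertex, and spherically symmetric logconcave noise whose log-density has polynomial growth, e.g., Gaussian noise. Either the model can be written to satisfy our condition, or some dithered sample has a non-global local maximum of the likelihood.

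---

A receiver that does not know the level or the correlation of its noise has to estimate them along with the signal. With exact data and logconcave noise this is a convex problem, even for a full scale matrix. With convex quantization regions, logconcavity is known for a fixed scale, for a scalar scale, and for a diagonal scale behind independent analog-to-digital converters (ADCs). This is the main theorem of [1], which also appears in [2]. It goes back to Burridge [3] and, in one dimension, to Pratt [4]. Both [1] and [2] explain why their proof stops at these three cases, and leave open whether logconcavity holds for arbitrary scale matrices.

Related work on general quantization regions keeps the noise covariance fixed. Gaussian mean estimation from convex partitions is studied in [5], [6]. Existence and uniqueness of maximum likelihood estimates are studied in [7], for polyhedral events whose faces shift linearly with the parameter. We know of no earlier characterization of the scale models that a given quantizer allows.

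In this paper, we give that characterization. Theorem 1 replaces the three cases of [1] by one condition that is necessary and sufficient. It covers further systems, such as arrays of vector quantizers with unknown individual gains. Its sufficiency follows the mechanism of [1], [3], [7], and the main work lies in the converses. Theorem 2 answers the question on arbitrary scales in the negative, for every noise density. Theorem 4 concerns dithered samples in spherically symmetric noise, under the restrictions listed in the abstract. It shows that the same condition decides whether the likelihood is always unimodal, a property that no reparametrization can change.

## LOCATION, SCALE AND QUANTIZATION

We use the model of [1],
$$z=Q(y),\qquad y=\Psi^{-1}(Sx+w).\tag{1}$$
The location is $x\in\mathbb R^m$, the matrix $S\in\mathbb R^{n\times m}$ is known, and the noise $w\in\mathbb R^n$ has a density $f_w$. We allow the scale $\Psi$ to be any invertible matrix. We write $\mathcal M_n^+$ for the symmetric positive-definite matrices and $\mathcal D_n^+$ for the diagonal ones. A *cone* is a set closed under multiplication by positive scalars. Subscripts denote convex combinations, e.g., $\Psi_\alpha=\alpha\Psi_1+(1-\alpha)\Psi_0$.

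The quantizer $Q$ is *convex*: it has countably many outputs, and each $Q^{-1}(z)$ is convex. Regions with empty interior have probability zero, and we discard them. The closures $K_z$ of the other regions are the *cells*. Since the boundary of a convex set is null, the likelihood is
$$\mathcal L(x,\Psi;z)=\Pr[Sx+w\in\Psi K_z].$$

A vector $u\ne0$ is a *wall normal* if, at some boundary point of some cell, the outer normals are exactly the nonnegative multiples of $u$. For polyhedral cells, these are the facet normals. We define the group
$$\mathcal D_Q^+=\{\Lambda\text{ invertible}:\ \text{for every wall normal }u,\ \Lambda^Tu=\lambda_uu\text{ with }\lambda_u>0\}.$$
A set $\mathcal P$ of scale matrices is *matched* to $Q$ if $\mathcal P\subseteq\Psi_*\mathcal D_Q^+$ for some invertible $\Psi_*$. Equivalently, $\Psi_0^{-1}\Psi_1\in\mathcal D_Q^+$ for all $\Psi_0,\Psi_1\in\mathcal P$. Geometrically, the walls of the sets $\Psi K_z$ keep their directions as $\Psi$ ranges over $\mathcal P$. Lemma 9 computes $\mathcal D_Q^+$ when the wall normals span $\mathbb R^n$.

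## LOGCONCAVITY WITH MATCHED SCALES

We state our first two results here and prove them at the end of the section.

**Theorem 1** (Logconcavity is preserved exactly for matched scales). *Let $Q$ be a convex quantizer and $\mathcal P$ a convex set of invertible matrices. If $\mathcal P$ is matched to $Q$, then $\mathcal L(\cdot,\cdot;z)$ is jointly logconcave on $\mathbb R^m\times\mathcal P$ for every logconcave $f_w$, every $S$ and every $z$.*

*Conversely, each of the following implies that $\mathcal P$ is matched to $Q$.*

*a) For one fixed $S$ and $x$, $\mathcal L(x,\cdot;z)$ is logconcave on $\mathcal P$ for all $z$ and all noises $\mathcal N(b,I)$, $b\in\mathbb R^n$.*

*b) For $S=I$ and one noise density with $\mathrm E\,e^{s^Tw}<\infty$ for all $s$, $\mathcal L(\cdot,\cdot;z)$ is jointly logconcave for all $z$.*

*c) $\mathcal P$ is a cone and, for $S=I$ and one arbitrary noise density, $\mathcal L(\cdot,\cdot;z)$ is jointly logconcave for all $z$.*

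The three cases of [1] are the matched sets $\{\Psi_0\}$, $\{\psi I:\psi>0\}$ and, for independent ADCs, $\mathcal D_n^+$. By a), matching is necessary for any guarantee that covers all logconcave noises, whatever $S$ is. Parts b) and c) show that a single noise already forces it.

**Theorem 2** (Full scale matrices are never both informative and logconcave). *Let $n\ge2$. Fix any convex quantizer, any noise density, and any $S$ and $x$. If $\mathcal L(x,\cdot;z)$ is logconcave on $\mathcal M_n^+$ for every $z$, then it is constant on $\mathcal M_n^+$ for every $z$.*

We rely on the following classical result, which also implies that marginals of logconcave densities are logconcave.

**Theorem 3** (Prékopa–Leindler inequality [8], [9]). *Let $\alpha\in(0,1)$, and let measurable $g,g_0,g_1\ge0$ on $\mathbb R^n$ satisfy $g(w_\alpha)\ge g_1(w_1)^\alpha g_0(w_0)^{1-\alpha}$ for all $w_0,w_1$. Then $\int g\ge(\int g_1)^\alpha(\int g_0)^{1-\alpha}$.*

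The proof in [1] rests on an inclusion between Minkowski sums. We will show that logconcavity forces this inclusion. First, we show that the inclusion forces matching.

**Lemma 1** (Midpoints fix the walls). *Let $\Psi_0,\Psi_1,\Psi_{1/2}$ be invertible. If every cell $K$ satisfies*
$$\tfrac12\Psi_0K+\tfrac12\Psi_1K\subseteq\Psi_{1/2}K,\tag{2}$$
*then $\Psi_0^{-1}\Psi_1\in\mathcal D_Q^+$.*

*Proof:* As in [1], let $C_i=(\Psi_0+\Psi_1)^{-1}\Psi_i$, so that $C_0+C_1=I$. Then (2) reads $C_0K+C_1K\subseteq K$. Let $u$ be a wall normal of $K$ at $p$. For every $y\in K$ we have $p+C_i(y-p)\in K$, and hence $u^TC_i(y-p)\le0$. Thus $C_i^Tu$ is a nonzero outer normal at $p$, i.e., a positive multiple of $u$. It follows that $C_0,C_1\in\mathcal D_Q^+$, and $\Psi_0^{-1}\Psi_1=C_0^{-1}C_1$. ∎

*Proof of Theorem 1:* Let $\mathcal P\subseteq\Psi_*\mathcal D_Q^+$. A closed convex set with nonempty interior is the intersection of its supporting half-spaces at the points where that half-space is unique [10, Th. 18.8]. Hence $K_z$ is described by inequalities $u^Ty\le c$ with $u$ a wall normal. For $\Psi=\Psi_*\Lambda$, model (1) turns each of them into
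$$u^T\Psi_*^{-1}(Sx+w)\le c\lambda_u,\qquad \lambda_u=u^T\Psi_*^{-1}\Psi u/\|u\|^2 .$$
This is linear in $(x,\Psi,w)$. Therefore $f_w(w)\mathbf 1[y\in K_z]$ is logconcave in $(x,\Psi,w)$, and Theorem 3 gives the direct part.

For the converses, fix $\Psi_0,\Psi_1\in\mathcal P$ and a cell $K=K_z$, and write $A_t=\Psi_tK$. By Lemma 1, it suffices to prove (2). Suppose that it fails. Then there are $a_i\in\operatorname{int}A_i$ with $a_{1/2}\notin A_{1/2}$, and a vector $s$ with
$$\sup_{v\in A_{1/2}}s^Tv<s^Ta_{1/2}.\tag{3}$$
Let $\nu$ be any measure with a positive density and $\int_{A_{1/2}}e^{s^Tv}d\nu<\infty$. Then
$$\Big(\int_{A_{1/2}}e^{Rs^Tv}d\nu\Big)^2\ge\int_{A_0}e^{Rs^Tv}d\nu\int_{A_1}e^{Rs^Tv}d\nu\tag{4}$$
is false for large $R$. Indeed, the exponential growth rate of the left side is at most twice the supremum in (3). That of the right side is at least $2s^Ta_{1/2}$, as one sees by integrating over small balls around $a_0$ and $a_1$.

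Under a), the choice $b=Rs-Sx$ gives (4) for the standard Gaussian measure $\nu$, a contradiction.

Under b), write $L_t(x)=\Pr[x+w\in A_t]$. We first remove any lines from the cell. Let $E_t$ be the space of directions of the lines contained in $A_t$, and choose $x_0,x_1$ with $L_i(x_i)>0$. For $v\in E_0$, the function $L_0$ is constant on $x_0+\mathbb Rv$. By logconcavity, $L_{1/2}$ is bounded away from zero on $x_{1/2}+\mathbb Rv$. This line therefore stays within a bounded distance of the closed convex set $A_{1/2}$, so $v\in E_{1/2}$. The same holds for $v\in E_1$. The three spaces have equal dimension, so they coincide. Projecting the sets and the noise onto their orthogonal complement, we may assume that $A_{1/2}$ contains no line.

There is then a vector $s'$ such that $s'^Tv+\|v\|$ is bounded above on $A_{1/2}$. Adding a small positive multiple of $s'$ to $s$ preserves (3) and makes $e^{s^Tv}$ Lebesgue integrable on $A_{1/2}$. Now apply Theorem 3 to the functions $e^{Rs^Tx}L_t(x)$. Their integrals are
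$$\mathrm E\big[e^{-Rs^Tw}\big]\int_{A_t}e^{Rs^Tv}dv .$$
The expectation cancels, leaving (4) for Lebesgue measure, a contradiction.

Under c), we have $\mathcal L(Ra_t,R\Psi_t;z)=\Pr[a_t+w/R\in A_t]$. As $R\to\infty$, this tends to $1$ for $t\in\{0,1\}$ and to $0$ for $t=1/2$, contradicting logconcavity. ∎

*Proof of Theorem 2:* Absorb $Sx$ into $w$ and write $L_z(\Psi)=\Pr[\Psi^{-1}w\in K_z]$, which is continuous in $\Psi$.

Suppose that $L_z(\Psi)>0$. Then the interior of $\Psi K_z$ contains two linearly independent points $w_0,w_1$ of the support of $w$. Let $y_i=\Psi^{-1}w_i$, and let $P_i$ be the orthogonal projector onto $y_i^\perp$. For $t\ge0$, the matrix $(\Psi+tP_i)^{-1}$ maps $w_i$ to $y_i$ and has norm at most $\|\Psi^{-1}\|$. It therefore maps a fixed ball around $w_i$ into $K_z$, so $\inf_tL_z(\Psi+tP_i)>0$. By logconcavity,
$$\inf_{t\ge0}L_z(\Psi+tP_{1/2})>0 .$$
Because $P_{1/2}$ is positive definite, $(\Psi+tP_{1/2})^{-1}\to0$ as $t\to\infty$. Hence $0\in K_z$.

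Consequently, for every $z$, either $L_z\equiv0$ or the sets $tK_z$ increase with $t>0$. In both cases $t\mapsto L_z(t\Psi)$ is nondecreasing for every $\Psi$. These functions sum to one over $z$, so each is constant in $t$.

Now let $L_z(\Psi_0)$ and $L_z(\Psi_1)$ be positive. For small $\varepsilon>0$, the matrix $\Psi'=\Psi_0-\varepsilon\Psi_1$ is positive definite and $L_z(\Psi')>0$. For any $\alpha\in(0,1)$, $\Psi_0$ is the combination of $\varepsilon\Psi_1/\alpha$ and $\Psi'/(1-\alpha)$ with weights $\alpha$ and $1-\alpha$. Thus
$$L_z(\Psi_0)\ge L_z(\Psi_1)^\alpha L_z(\Psi')^{1-\alpha}.$$
Letting $\alpha\to1$ and then exchanging the indices gives $L_z(\Psi_0)=L_z(\Psi_1)$. So $L_z$ takes at most one nonzero value, and by continuity it is constant. ∎

## UNIMODALITY IN ANY PARAMETRIZATION

Logconcavity depends on the parametrization, so Theorems 1 and 2 leave room for a better choice of coordinates. We now exclude this for repeated measurements with known offsets, or *dither*, which is common in covariance estimation from coarse data [11]. Let
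$$z_i=Q(\mu+\Sigma^{1/2}w_i+d_i),\qquad i=1,\dots,N,$$
with independent copies $w_i$ of $w$ and known $d_i\in\mathbb R^n$. The parameter is $\theta=(\mu,\Sigma)\in\Theta=\mathbb R^n\times\mathcal C$, and $P_\theta$ is the law of $\mu+\Sigma^{1/2}w$. A *dithered sample* is any finite list of pairs $(z_i,d_i)$. Its likelihood is $\prod_iP_\theta[K_{z_i}-d_i]$. We assume the following.

- **A1.** The density $f_w$ is logconcave and depends only on $\|w\|$. Moreover, $-\log f_w(w)\le c(1+\|w\|^\kappa)$ for some $c,\kappa>0$. Examples are $f_w\propto e^{-\|w\|^\kappa}$ with $\kappa\ge1$.
- **A2.** The quantizer is convex, every bounded set meets finitely many cells, and some cell has a vertex (an extreme point).
- **A3.** The set $\mathcal C\ne\emptyset$ is relatively closed in $\mathcal M_n^+$. Either $\mathcal C$ is a cone, or $Q$ consists of $n$ independent ADCs with finitely many levels.

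We do not assume that $\mathcal C$ is convex, smooth or connected. Under A1, model (1) with $S=I$ corresponds to $\mu=\Psi^{-1}x$ and $\Sigma=(\Psi^T\Psi)^{-1}$.

**Theorem 4** (Logconcave or multimodal). *Under A1–A3, the following are equivalent.*

*a) $\mathcal C=\{(\Psi^T\Psi)^{-1}:\Psi\in\mathcal P\}$ for a convex set $\mathcal P$ matched to $Q$.*

*b) For every dithered sample, all superlevel sets of the likelihood on $\Theta$ are connected.*

*c) For every dithered sample, every local maximum of the likelihood on $\Theta$ is global.*

*When they hold, the likelihood of every dithered sample is logconcave in $(x,\Psi)\in\mathbb R^n\times\mathcal P$.*

The idea is to use many repeated observations to hold some quantiles fixed. Further observations then act as simple functions of $\Sigma$, from which we build a spurious maximum unless a) holds.

We assume A1–A3 for the rest of the section. Let $F$ be the distribution function of one coordinate of $w$, and let $\sigma_u(\Sigma)=(u^T\Sigma u)^{1/2}$. Then
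$$P_\theta[u^Ty\le c]=F\big((c-u^T\mu)/\sigma_u(\Sigma)\big).$$

**Lemma 2** (Cells are locally cones).

*a) Near any point $p$, each cell containing $p$ coincides with $p+\Gamma$ for a polyhedral cone $\Gamma$, its tangent cone. These finitely many cones tile $\mathbb R^n$.*

*b) If $u$ is a wall normal, then so is $-u$, and both half-spaces $\{\pm u^Ty\le0\}$ are tangent cones.*

*c) The normal cone of a cell at a vertex contains no line and spans $\mathbb R^n$. Its edges are spanned by wall normals. If $u_1,u_2$ generate one of its two-dimensional faces, then the wedge $\{u_1^Ty\le0,\ u_2^Ty\le0\}$ is a tangent cone.*

*Proof:* The union of the cells is closed and has a null complement, so it is $\mathbb R^n$. A small open ball around $p$ meets only cells that contain $p$, and any two of these are separated by a hyperplane through $p$. Each such cell $K$ lies in the intersection of its separating half-spaces. Within the ball, the interior of this intersection misses the other cells, so it lies in $K$. Taking closures proves a).

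At a point with wall normal $u$, the tangent cone is $\{u^Ty\le0\}$. The other cones there lie in the opposite half-space and cover it. One of them thus contains a relatively open part of $u^\perp$, which proves b).

For c), the tangent cone at a vertex is full-dimensional and contains no line, so the same holds for its polar, the normal cone. Each face of that polar is the normal cone of the cell at a nearby point. This gives the remaining claims. ∎

A *test function* is a finite sum
$$g(\theta)=a_0+\sum_ka_k\log P_\theta[\Gamma_k+d_k],\qquad a_k\ge0\text{ for }k\ge1,$$
where the $\Gamma_k$ are tangent cones. Test functions are finite and continuous. A *pinned set* is a set
$$X=\{\theta\in\Theta:\ c_k-u_k^T\mu=h_k\,\sigma_{u_k}(\Sigma),\ k=1,\dots,M\},\tag{5}$$
with wall normals $u_k$ and real $c_k,h_k$. Let $\mathcal G(X)$ be the closure of the test functions under uniform convergence on compact subsets of $X$. It is a convex cone that contains the constants.

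A continuous function $g$ has a *trap* on a closed set $X\subseteq\Theta$ if there is an open $U\subseteq\Theta$ with compact closure such that
$$\sup_{X\cap\partial U}g<\sup_{X\cap\overline U}g<\sup_Xg .\tag{6}$$
Closures and boundaries are taken in $\Theta$, and $\sup\emptyset=-\infty$.

**Lemma 3** (Traps come from samples). *If some $g\in\mathcal G(X)$ has a trap on a pinned set $X$, then b) and c) of Theorem 4 both fail.*

*Proof:* Property (6) survives perturbations that are small on $X\cap\overline U$ and at one further point. We may thus take $g$ to be a test function. With $t_k=(c_k-u_k^T\mu)/\sigma_{u_k}(\Sigma)$, let
$$g_X=\sum_k\Big[F(h_k)\log\frac{F(t_k)}{F(h_k)}+F(-h_k)\log\frac{F(-t_k)}{F(-h_k)}\Big].$$
This is a test function by Lemma 2b). It is minus a sum of relative entropies, so $g_X\le0$, with equality exactly on $X$. As $R\to\infty$, the maximum of $g+Rg_X$ over a compact set decreases to the supremum of $g$ over the part of that set in $X$. Hence $g+Rg_X$ has a trap on $\Theta$ for large $R$. Approximating the weights by rationals, clearing denominators and repeating terms, we obtain a function
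$$\tilde g=\sum_{i=1}^N\log P_\theta[\Gamma_i+d_i]$$
with a trap on $\Theta$.

Suppose that $\mathcal C$ is a cone, and let $\Gamma_i$ be tangent to the cell $K_i$ at $p_i$. As $\varepsilon\downarrow0$, the functions $\sum_i\log P_\theta[(K_i-p_i)/\varepsilon+d_i]$ increase to $\tilde g$. By Dini's theorem the convergence is uniform on compact sets, so one of them has a trap. It is the log-likelihood of the sample with cells $K_i$ and dither $p_i-\varepsilon d_i$, composed with the homeomorphism $(\mu,\Sigma)\mapsto(\varepsilon\mu,\varepsilon^2\Sigma)$ of $\Theta$.

Suppose instead that $Q$ consists of ADCs with finitely many levels. Every coordinate orthant is then a translate of a cell, and every tangent cone is an increasing union of translated orthants. Dini's theorem now applies without rescaling.

In both cases, the log-likelihood of a dithered sample has a trap on $\Theta$. Its maximizer over $\overline U$ lies in $U$ and is a non-global local maximum. The superlevel set at that height avoids $\partial U$ but meets both $U$ and $\Theta\setminus\overline U$, so it is disconnected. ∎

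The next two lemmas supply the functions from which we build traps.

**Lemma 4** (Functions of the scale). *Let $X$ be as in (5) and $\psi=1/\sigma_{u_k}(\Sigma)$. Then $\psi$, $-\psi$ and $-\psi^2$ belong to $\mathcal G(X)$. If $h_k=0$, so does $\log\psi$.*

*Proof:* Changing the signs of $u_k,c_k,h_k$ if needed, assume $h=h_k\ge0$. Let $\phi=\log F$. On $X$, for every real $\delta$,
$$\log P_\theta[u_k^Ty\le c_k+\delta]=\phi(h+\delta\psi).$$
The density $f=F'$ is positive, even and logconcave. It therefore has one-sided derivatives, and $f'_+(h)+f'_-(h)\le0$. As $\delta\downarrow0$,
$$\frac{\phi(h\pm\delta\psi)-\phi(h)}{\delta}\to\pm\frac{f(h)}{F(h)}\,\psi,$$
$$\frac{\phi(h+\delta\psi)+\phi(h-\delta\psi)-2\phi(h)}{\delta^2}\to\Big[\frac{f'_+(h)+f'_-(h)}{2F(h)}-\frac{f(h)^2}{F(h)^2}\Big]\psi^2,$$
and the bracket is negative. If $h=0$, then, as $\varepsilon\downarrow0$,
$$\int_\varepsilon^{1/\varepsilon}[\phi(\delta\psi)-\phi(\delta)]\frac{d\delta}\delta=\int_1^\psi[\phi(t/\varepsilon)-\phi(\varepsilon t)]\frac{dt}t\to\log2\cdot\log\psi .$$
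The left side is a limit of Riemann sums that are test functions. All these limits are uniform for $\psi$ in compact subsets of $(0,\infty)$. ∎

**Lemma 5** (Anchoring a maximum). *Let $U\ni\theta_0$ be open in $\Theta$ with compact closure. There is a test function $\ell\le0$ with $\ell(\theta_0)=0$ and $\ell\le-1$ on $\partial U$. For each fixed $\Sigma$, it satisfies $|\ell(\mu,\Sigma)|=O(1+\|\mu\|^\kappa)$.*

*Proof:* Let $\Gamma_1,\dots,\Gamma_M$ be the tangent cones at a vertex, where $\Gamma_1$ contains no line. Since they tile $\mathbb R^n$, the test function
$$\ell_d(\theta)=\sum_kP_{\theta_0}[\Gamma_k+d]\log\frac{P_\theta[\Gamma_k+d]}{P_{\theta_0}[\Gamma_k+d]}$$
is nonpositive and vanishes at $\theta_0$.

If $\ell_d(\theta)=0$ for every $d$, then $P_\theta[\Gamma_1+d]=P_{\theta_0}[\Gamma_1+d]$ for every $d$. By Fubini's theorem,
$$\int e^{s^Tv}P_\theta[\Gamma_1+v]\,dv=\mathrm E_\theta\big[e^{s^Ty}\big]\int_{\Gamma_1}e^{-s^Tv}dv,$$
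and the last integral is finite and positive on a nonempty open cone of vectors $s$. The moment generating functions of $P_\theta$ and $P_{\theta_0}$ thus agree on that cone. Both are analytic near $0$, because logconcave densities decay exponentially. The means and covariances therefore agree, and $\theta=\theta_0$.

So each point of $\partial U$ has $\ell_d<0$ for some $d$. By compactness, a multiple of a finite sum of the $\ell_d$ is at most $-1$ on $\partial U$. The growth bound follows from A1, since each $\Gamma_k+d$ contains a ball. ∎

In Lemmas 6–8, we assume that b) or c) of Theorem 4 holds, so that Lemma 3 forbids traps. The first obstruction is a quantized relative of multimodality in the Behrens–Fisher problem [12].

**Lemma 6** (Dependent walls share one scale). *For any $\Sigma_0,\Sigma_1\in\mathcal C$, there is $\Lambda\in\mathcal D_Q^+$ such that $\sigma_u(\Sigma_1)=\sigma_u(\Sigma_0)/\lambda_u$ for every wall normal $u$.*

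*Proof:* Let $\tau_u(\Sigma)=\sigma_u(\Sigma)/\sigma_u(\Sigma_0)$. It suffices to show that $\tau_u(\Sigma_1)$ is constant on each minimal linearly dependent set of wall normals. Indeed, we can then define $\Lambda^Tu=u/\tau_u(\Sigma_1)$ on a basis of wall normals. Any other wall normal forms a minimal dependent set with the basis vectors in its expansion, so it satisfies the same formula.

For independent ADCs, these sets are parallel pairs and there is nothing to prove. Let $\mathcal C$ be a cone, and let $u_1,\dots,u_M$ be such a set. By Lemma 2b), we may rescale its elements so that $\sum_ku_k=0$. Write $\tau_k=\tau_{u_k}$, and suppose that $a=\tau_1(\Sigma_1)$ exceeds $b=\tau_2(\Sigma_1)$. Multiplying $\Sigma_1$ by a scalar that puts $b$ just below $1$, we arrange that
$$a>1>b,\qquad 1-1/a>1/b-1.$$
Set $q_1=1/(a-1)$, $q_2=1/(1-b)$, and $q_k=0$ for $k>2$. The equations
$$u_k^T\mu=q_k\big(\tau_k(\Sigma)-1\big),\qquad k=1,\dots,M,$$
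define a pinned set $X$ that contains $\theta_0=(0,\Sigma_0)$. At $\Sigma_1$, the right sides are $1,-1,0,\dots,0$. They respect the only linear relation among the $u_k$, so $X$ also contains a point $\theta_1=(\mu_1,\Sigma_1)$.

For $\eta>0$, Lemma 4 shows that
$$g=\sum_{k=1}^2q_k\big[(1/\tau_k-1)-(1+\eta)(1/\tau_k-1)^2\big]$$
belongs to $\mathcal G(X)$. Adding $\sum_kq_k(\tau_k-1)$, which vanishes on $X$, gives
$$g=\sum_{k=1}^2q_k(1-1/\tau_k)^2(\tau_k-1-\eta)\quad\text{on }X.$$
As $\eta\downarrow0$, $g(\theta_1)$ tends to $(1-1/a)^2-(1/b-1)^2>0$. Fix $\eta$ with $g(\theta_1)>0$. Choose an open $U\ni\theta_0$ with compact closure on which $\tau_1,\tau_2\le1+\eta$. Then $g\le0=g(\theta_0)$ on $X\cap\overline U$.

Take $\ell$ from Lemma 5. For small $\varepsilon>0$, the function $g+\varepsilon\ell$ is at most $-\varepsilon$ on $X\cap\partial U$, has maximum $0$ on $X\cap\overline U$, and is positive at $\theta_1$. This is a trap, a contradiction. ∎

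**Lemma 7** (Adjacent walls keep their angle). *Let $u_1,u_2$ be linearly independent, and let $W=\{u_1^Ty\le0,\ u_2^Ty\le0\}$ be a tangent cone. Then*
$$\beta(\Sigma)=\arccos\frac{u_1^T\Sigma u_2}{\sigma_{u_1}(\Sigma)\,\sigma_{u_2}(\Sigma)}\in(0,\pi)$$
*is constant on $\mathcal C$.*

*Proof:* Suppose that $\beta(\Sigma_1)<\gamma_1<\gamma_0<\beta(\Sigma_0)$. Let $\theta_0=(0,\Sigma_0)$. Choose an open $U\ni\theta_0$ with compact closure on which $\beta\ge\gamma_0$, and take $\ell$ from Lemma 5.

The vectors $u_1,u_2$ are wall normals by Lemma 2a). Fix $d$ with $u_k^Td=\sigma_{u_k}(\Sigma_0)$ for $k=1,2$. For $R\ge1$, consider the pinned set
$$X_R=\{\theta:\ u_k^T(Rd-\mu)=R\,\sigma_{u_k}(\Sigma),\ k=1,2\}.$$
It contains $\theta_0$ and a point $\theta_R=(R\mu_1,\Sigma_1)$, where $\mu_1$ does not depend on $R$.

Let $\rho$ be the norm of the first two coordinates of $w$. Define $H(t)=\Pr[\rho>t]$ and $J_R(\gamma)=H(R/\cos(\gamma/2))$, which decreases in $\gamma$. On $X_R$, we have the following form of Plackett's identity [13]:
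$$P_\theta[W+Rd]=2F(R)-1+\frac1{2\pi}\int_{\beta(\Sigma)}^\pi J_R(\gamma)\,d\gamma.\tag{7}$$
To see it, note that in terms of $w$, the complement of the wedge is a union of two half-spaces. They lie at distance $R$ from the origin, and their normals form the angle $\beta$. In the plane of these normals, they cut arcs from the circle of radius $\rho>R$ that overlap in the angle $(2\arccos(R/\rho)-\beta)_+$. The expectation of this overlap is the integral in (7), and inclusion–exclusion gives the formula.

Consider the test function
$$g_R=\frac{\log P_\theta[W+Rd]-\log P_{\theta_0}[W+Rd]}{R\,J_R(\gamma_0)}.$$
For large $R$, the probabilities in (7) lie in $[1/2,1]$. Hence
$$|g_R|\le\frac1R\ \text{ on }X_R\cap\overline U,\qquad g_R(\theta_R)\ge\frac{\gamma_1-\beta(\Sigma_1)}{2\pi R}\cdot\frac{J_R(\gamma_1)}{J_R(\gamma_0)}.$$
The density of $\rho$ at $t$ is $2\pi t$ times the radial profile of a logconcave marginal, so it is logconcave. Thus $-\log H$ is convex, and its slope on $[1,\infty)$ is at least $-\log H(1)>0$. The ratio $J_R(\gamma_1)/J_R(\gamma_0)$ therefore grows at least exponentially in $R$, whereas $|\ell(\theta_R)|=O(R^\kappa)$.

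In summary, $\ell+g_R$ is at most $-1+1/R$ on $X_R\cap\partial U$. Its maximum on $X_R\cap\overline U$ lies in $[0,1/R]$, and its value at $\theta_R$ tends to infinity. For large $R$ this is a trap, a contradiction. ∎

The last lemma adapts the convex-duality proof that sets with unique nearest points are convex. See [14] for Bregman distances. The wall normals span $\mathbb R^n$ by Lemma 2c), so Lemma 9 in the next section identifies $\mathcal D_Q^+$ linearly with $(0,\infty)^r$.

**Lemma 8** (The gains form a convex set). *Suppose that $\mathcal C=\{\Lambda^{-1}\Sigma_0\Lambda^{-T}:\Lambda\in\mathcal T\}$ with $\mathcal T$ relatively closed in $\mathcal D_Q^+$. Then $\mathcal T$ is convex.*

*Proof:* Pin $X=\{\mu=0\}$ using the basis of wall normals in Lemma 9 and $c_k=h_k=0$. Each coordinate $\lambda_j$ of $\Lambda$ is a positive multiple of $1/\sigma_u(\Sigma)$ for a basis vector $u$. Thus $X$ is homeomorphic to $\mathcal T\subseteq(0,\infty)^r$. By Lemma 4, for every $a\in\mathbb R^r$, $\mathcal G(X)$ contains
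$$g_a(\lambda)=a^T\lambda-\varphi(\lambda),\qquad\varphi(\lambda)=\sum_j(\lambda_j^2-\log\lambda_j).$$
Its superlevel sets in $\mathcal T$ are compact, so it attains a maximum $G(a)$.

We claim that the maximizer is unique. Otherwise, two maximizers have their $j$th coordinates strictly on opposite sides of some number $c$. The function
$$g=g_a+\tfrac12(\lambda_j-c)^2+\varepsilon(\lambda_j-c)$$
also lies in $\mathcal G(X)$ and has compact superlevel sets. It is at most $G(a)$ where $\lambda_j=c$. For $\varepsilon=0$, its maxima on the two sides of this hyperplane both exceed $G(a)$. If they are equal, a small $\varepsilon>0$ makes them differ and keeps both above $G(a)$. Let $U'$ be the part of $\{g>G(a)\}$ on the side with the smaller maximum. Then $U=\{\|\mu\|<1\}\times U'$ gives a trap, which proves the claim.

For bounded $a$, the maximizers $\lambda(a)$ stay in a compact subset of $\mathcal T$. Uniqueness therefore makes $\lambda(a)$ continuous. It is a subgradient of the convex function $G$, so $G$ is differentiable with $\nabla G(a)=\lambda(a)\in\mathcal T$.

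The convex conjugate satisfies $G^*\le\varphi$ on $\mathcal T$, so its domain contains the convex hull of $\mathcal T$. Every point in the relative interior of that domain is a subgradient of $G$ [10, Ths. 23.4 and 23.5], and hence lies in $\mathcal T$. The convex hull of $\mathcal T$ is thus contained in $\overline{\mathcal T}\cap(0,\infty)^r=\mathcal T$. ∎

*Proof of Theorem 4:* Assume a), with $\mathcal P\subseteq\Psi_*\mathcal D_Q^+$. For $\Psi=\Psi_*\Lambda$, we have $\sigma_u(\Sigma)=\|\Psi_*^{-T}u\|/\lambda_u$, so $\Sigma$ determines $\Lambda$ continuously. Hence $(x,\Psi)\mapsto(\mu,\Sigma)$ is a homeomorphism from $\mathbb R^n\times\mathcal P$ onto $\Theta$. Dither does not change the wall normals. By Theorem 1, every factor of the likelihood is logconcave in $(x,\Psi)$. It is also positive, and b) and c) follow.

Now assume b) or c), and fix $\Sigma_0\in\mathcal C$. Given $\Sigma_1\in\mathcal C$, take $\Lambda$ from Lemma 6 and set $\Sigma'=\Lambda^{-1}\Sigma_0\Lambda^{-T}$. For wall normals $u,v$,
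$$u^T\Sigma'v=\frac{u^T\Sigma_0v}{\lambda_u\lambda_v}.$$
Consider the quadratic form of $\Sigma_1-\Sigma'$ on the normal cone at a vertex. By Lemmas 2c) and 6, it vanishes on every edge. By Lemma 7, it then vanishes on every two-dimensional face. Lemma 10 in the next section gives $\Sigma_1=\Sigma'$.

So $\mathcal C$ has the form required in Lemma 8, with $\mathcal T=\{\Lambda\in\mathcal D_Q^+:\Lambda^{-1}\Sigma_0\Lambda^{-T}\in\mathcal C\}$, which is relatively closed by A3. Thus $\mathcal T$ is convex, and a) holds with $\mathcal P=\Sigma_0^{-1/2}\mathcal T$. ∎

## MATRICES DETERMINED BY WALLS

Here we prove the two algebraic facts used above.

**Lemma 9** (Matched scales are block scalar). *Suppose that the wall normals span $\mathbb R^n$. There are an invertible matrix $T$, whose rows are wall normals, and block sizes $n_1+\dots+n_r=n$ such that*
$$\mathcal D_Q^+=\{T^{-1}\operatorname{diag}(\lambda_1I_{n_1},\dots,\lambda_rI_{n_r})\,T:\ \lambda_1,\dots,\lambda_r>0\}.$$

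*Proof:* Choose a basis of wall normals as the rows of $T$. Every element of $\mathcal D_Q^+$ is $T^{-1}DT$ for some $D\in\mathcal D_n^+$. A combination of the basis vectors is an eigenvector of the transpose of this matrix exactly when the diagonal of $D$ is constant on the indices with nonzero coefficients. Join two indices whenever both occur in the expansion of some wall normal. The blocks are the connected components of the resulting graph. ∎

**Lemma 10** (Two-dimensional faces determine a quadratic form). *Let $V$ be a polyhedral cone that contains no line. A quadratic form that vanishes on all faces of $V$ of dimension at most two vanishes on the span of $V$.*

*Proof:* We use induction on $k=\dim V$. The case $k\le2$ is immediate. For $k\ge3$, the cone has at least three facets, and by induction the form vanishes on the hyperplanes they span. As a polynomial on the span of $V$, it is then divisible by three pairwise nonproportional linear forms. Its degree is at most two, so it is zero. ∎

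## CONSEQUENCES FOR SIGNAL PROCESSING

When the wall normals span $\mathbb R^n$, the number $r\le n$ in Lemma 9 is the largest dimension of a convex scale model that preserves logconcavity for every logconcave noise.

*Banks of ADCs.* With at least two levels per ADC, $\mathcal D_Q^+=\mathcal D_n^+$. The matched models have unknown channel gains and a known correlation matrix. Under A1, every closed covariance model that contains two different correlation matrices has a dithered sample with a spurious local maximum. This holds for any finite number of levels, and for an autoregressive coefficient confined to an arbitrarily short interval.

*Hexagonal and phase quantizers.* A planar hexagonal quantizer has three pairwise nonparallel wall normals, so $r=1$. The same holds for a phase quantizer with three, or at least five, equal sectors. Even the model of two unknown variances without correlation is then unmatched. An array of $k$ such quantizers has $r=k$. Its likelihood is jointly logconcave in the signal and one gain per element, for any logconcave noise, however dependent across elements. This case is not covered by [1].

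*Sigma-delta modulators.* For a first-order modulator with known initial state, the cells are boxes in the partial sums of $y$. Thus $r=n$, and $T$ is the summation matrix. Since $(1,\dots,1)$ is a wall normal, the only diagonal matrices in $\mathcal D_Q^+$ are scalar. The quantizer supports $n$ scale parameters, but not one gain per sample.

Theorem 4 is a statement about all samples. It does not estimate how often spurious maxima occur for data drawn from the model. We also leave open the classification of unimodal models for noise that is not spherically symmetric, to which Theorems 1 and 2 still apply.
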